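# The Longest Increasing Subsequence in a Markovian Environment

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner who explores the world by a random walk can be misled for a long time if the examples keep moving in one direction. Aldous and Vazirani [AV], who introduced this model of learning, found that reversibility limits such trends. However the vertices of an $N$-vertex graph are labeled with numbers, a walk of length $t$ sets only $O(\sqrt t\log N)$ records in expectation. This bounds the mistakes of an Occam algorithm that learns a fixed target from a nested class, with no assumption about mixing. A significance test based on a similar square-root law was found later by Chikina, Frieze and Pegden [CFP].

The records form the greedy increasing subsequence of the labels. They are a fragile measure of trend, since one early outlier can suppress all of them. The robust measure is the length $L_t$ of the *longest* increasing subsequence. As we shall see, $L_t$ also determines how many mistakes are unavoidable when the target may grow while it is being learned.

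Bounds on $L_t$ are known for particular processes. For independent continuous labels, $E[L_t]\sim2\sqrt t$ [LS, VK]. For random walks on the line with mean zero and finite variance, Angel, Balka and Peres [ABP] proved that $E[L_t]=t^{1/2+o(1)}$. Pemantle and Peres [PP] showed that the exponent $1/2$ is not universal: for a symmetric walk with extremely heavy tails it lies between about $0.690$ and $0.815$. Each of these upper bounds uses the structure of the process at hand. We know of no earlier bound, even $o(t)$, that holds for all reversible chains.

In this paper we prove a polynomial one. There is an absolute constant $\theta<1$ such that
$$E[L_t]\le e\,t^{\theta}$$
for every stationary reversible chain and every labeling. The bound does not depend on the number of states or on the mixing time, and it also holds for every symmetric random walk on the line. From an arbitrary vertex of a graph it becomes $O(t^\theta(\log N)^{1-\theta})$. We show that an optimal exponent $\theta$ exists and lies between $0.69$ and $0.998$. We do not determine its value.

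We then determine which order patterns reversibility forces. Every sufficiently long subsequence of distinct labels, where "long" means $t^{1-c}$, can be expected to contain a given pattern exactly when that pattern is separable. Finally, we show that beating $\sqrt t$ requires foresight: in the stationary case, the bound of [AV] extends from the greedy rule to every online selection rule.

## 2 Problem Statement

An *environment* consists of a transition matrix $P=(p_{xy})$ on $[N]$, a positive probability vector $\pi$ with $\pi_xp_{xy}=\pi_yp_{yx}$, and a real label $f(x)$ for each state. We write $(X_s)$ for the chain and $Y_s=f(X_s)$ for its labels. For a set $T$ of times, $L(T)$ and $D(T)$ are the lengths of the longest strictly increasing and strictly decreasing subsequences of $(Y_s)_{s\in T}$. Put $L_t=L(\{1,\dots,t\})$.

Here is the associated learning problem. Take integer labels and the nested concepts $C_v=\{x:f(x)\le v\}$. The target at time $s$ is $C_{v_s}$, where $v_1\le v_2\le\cdots$ may grow at any speed and may depend on the whole walk. The learner guesses whether $X_s\in C_{v_s}$ and is then told the answer.

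The natural Occam algorithm uses the smallest concept containing all positive examples seen so far, starting from the empty set. It stores only one example. The labels on which it errs increase, so it makes at most $L_t$ mistakes.

No learner does much better. Let $s_1<s_2<\cdots$ be the times of a longest increasing subsequence. At time $s_k$, move the threshold to $Y_{s_k}$ or to $Y_{s_k}-1$ according to a fresh fair coin. The thresholds are nondecreasing, and every learner makes at least $E[L_t]/2$ mistakes in expectation.

**Examples:** On a large complete graph with distinct labels, $L_t$ is about $2\sqrt t$. On a path it is at most the number of vertices visited, which is $O(\sqrt t)$ in expectation. On a binary tree labeled by depth, a walk from the root has $L_t$ of order $t$ for about $\log N$ steps. So a bound for arbitrary starting states must involve $\log N$.

Next label each vertex of a hypercube of very high dimension by the integer it represents in binary. With high probability the walk flips distinct coordinates, so each step outweighs all the smaller steps together. This is the heavy-tailed walk of [PP], and $L_t$ is polynomially larger than $\sqrt t$.

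Finally, deterministic rotation of a long cycle is Markovian but not reversible, and has $L_t\approx t$. If the direction of rotation is chosen by a fair coin, the process is reversible but not Markovian, and $E[L_t]\approx t/2$. Both hypotheses are therefore needed.

**Notation:** $E_i$ is expectation for the chain with $X_1=i$. Plain $E$ and $P$ refer to the stationary chain, indexed by all integers. The letter $C$ denotes an absolute constant that may change from line to line. Taking suprema over all environments, put
$$a(t)=\sup E[L_t],\qquad b(t)=\sup\big(E[L_t^2]\big)^{1/2}.$$
Negating the labels shows that these quantities also bound decreasing subsequences.

We shall use two operations on environments.

*Random labels.* We may let each state $x$ emit a fresh label from a law $\mu_x$ at every visit. This does not change $a$ or $b$. Indeed, if the labels are rounded to a finite grid, the pairs (state, rounded label) form an ordinary environment, and $L_t$ is recovered as the grid becomes fine and wide. We may also restrict the suprema to atomless laws $\mu_x$, since adding a little noise to $f$ cannot decrease $L_t$.

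*Watching.* Let $S$ be a measurable set of (state, label) pairs, with stationary probability $\pi(S)>0$. The successive visits of $(X_s,Y_s)$ to $S$ again form an environment, whose stationary law is the original one conditioned on $S$. Its reversibility follows by reversing the path between consecutive visits.

## 3 Main Theorem

**Theorem 1:** There is a constant $\theta$, with $0.69<\theta<0.998$, that has the following properties.

(a) In every environment, $E[L_t]\le e\,t^\theta$. The same bound holds for every random walk on $\mathbb R$ with independent, identically distributed, symmetric steps.

(b) In every environment and for every state $i$,
$$E_i[L_t]\le C\,t^\theta\Big(1+\log\frac1{\pi_i}\Big)^{1-\theta}.$$

(c) For each fixed $\beta<\theta$ and all large $t$, some environment with $\min_i\pi_i\ge t^{-O(1)}$ has $E[L_t]\ge t^\beta$.

The main work is to prove:

**Lemma 1:** $a(t)\le Ct^\gamma$, where $\gamma=1-\frac1{180}\log_2\frac43<0.998$.

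Parts (a) and (c) follow from Lemma 1 by a product construction. Part (b) is proved at the end of the section.

**Proof of (a) and (c):** Let $\tau_m$ be an independent geometric time on $\{1,2,\dots\}$ with integer mean $m$. Let $\Gamma(m)=\sup E[L_{\tau_m}]$, the supremum being over ordinary environments. We have $P[\tau_m\ge m]\ge1/e$ and $E\lceil\tau_m/m\rceil\le2$. Hence in every environment
$$e^{-1}E[L_m]\le E[L_{\tau_m}]\le2E[L_m].\tag{1}$$

Given two environments and $m_1,m_2\ge2$, order the product of their state spaces lexicographically by label. At each step, move the first coordinate with probability $(m_1-1)/(m_1m_2-1)$, and otherwise move the second. This chain is reversible.

The moves of the first coordinate cut a run of length $\tau_{m_1m_2}$ into epochs. The number of epochs is geometric with mean $m_1$. Their lengths are geometric with mean $m_2$, independent of each other and of that number. Choose a longest increasing sequence of epochs using the first coordinate alone. Then choose a longest increasing subsequence inside each chosen epoch. This shows that $E[L_{\tau_{m_1m_2}}]$ for the product is at least the product of $E[L_{\tau_{m_1}}]$ and $E[L_{\tau_{m_2}}]$ for the factors.

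Define
$$\theta=\sup_{m\ge2}\frac{\log\Gamma(m)}{\log m}.$$
By Lemma 1, $\Gamma(m)^d\le\Gamma(m^d)\le Cm^{d\gamma}$ for all $d$, so $\theta\le\gamma$. By (1), $a(t)\le e\,t^\theta$.

For (c), fix $\beta<\beta'<\theta$, and choose $m$ and an environment with $E[L_{\tau_m}]\ge m^{\beta'}$. By (1), its $d$-fold product has $E[L_{m^d}]\ge m^{d\beta'}/2$. The stationary probabilities of this product are at least $e^{-O(d)}$. Take $d=\lfloor\log_mt\rfloor$.

Now consider a symmetric walk on $\mathbb R$. If its steps are bounded integers, run it from a uniform start on a long cycle labeled $1,\dots,N$. The probability that it wraps around within $t$ steps tends to zero with $N$, so $E[L_t]\le a(t)$. A general symmetric step is an almost sure limit of bounded symmetric lattice steps. Strict inequalities survive small perturbations, so Fatou's lemma gives the same bound.

Finally, [PP, Theorem 6.1] states that for every $\beta<\beta_0$, where $\beta_0\approx0.6901$, some symmetric stable walk has $E[L_t]\ge ct^\beta$ with $c>0$. Hence $\theta\ge\beta_0>0.69$. ∎

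To prove Lemma 1, we show that lengthening the walk by a fixed factor nearly halves the largest possible density of an increasing subsequence. The error involves second moments, which we control separately. From now on,
$$K=2^{20},\qquad m=K^9=2^{180}.$$

**Lemma 2 (Halving Lemma):** Let $n$ be a power of two. Suppose that $b(k)\le B(k/n)^{3/4}$ for all powers of two $k\le n$. Then
$$a(mn)\le m\Big(\frac{a(n)}2+\frac B{16}\Big).$$

**Lemma 3:** For all $k,n\ge1$, $\;b(kn)\le\sqrt2\,k\,a(n)+\sqrt k\,b(n)$.

**Proof of Lemma 1:** Note that $m^\gamma=3m/4$. We show by induction that $a(k)\le2k^\gamma$ and $b(k)\le8k^\gamma$ for all powers of two $k$. For $k\le m$ we have $a(k)\le b(k)\le k\le\frac43k^\gamma$.

For $k=mn>m$, Lemma 2 applies with $B=8n^\gamma$, because $\gamma\ge3/4$. It gives
$$a(k)\le\tfrac32mn^\gamma=2k^\gamma.$$
Lemma 3 gives
$$b(k)\le(2\sqrt2\,m+8\sqrt m)\,n^\gamma\le6mn^\gamma=8k^\gamma.$$
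Since $a$ is nondecreasing, the lemma follows. ∎

**Proof of Lemma 3:** We use a device from the proof of Lemma 1 of [AV], which is to watch the chain on the states with a large expectation. Let $r(x)=E_x[L_n]$. For $\lambda\ge0$, let $S=\{x:r(x)>\lambda\}$.

Start the chain in $S$. By the strong Markov property, the times from the first exit from $S$ onward contribute at most $\lambda$ to $L_n$ in expectation. The earlier times are among the first $n$ visits to $S$. Averaging over the starting state, and applying the definition of $a(n)$ to the watched chain, we get
$$\sum_{x\in S}\pi_x(r(x)-\lambda)\le\pi(S)\,a(n).$$
Integrating over $\lambda$ gives
$$\tfrac12\sum_x\pi_xr(x)^2\le a(n)\sum_x\pi_xr(x)\le a(n)^2.$$

Split $\{1,\dots,kn\}$ into intervals $I_1,\dots,I_k$ of length $n$, with first times $s_1,\dots,s_k$. Then
$$L_{kn}\le\sum_jr(X_{s_j})+\sum_j\big(L(I_j)-r(X_{s_j})\big).$$
The first sum has $L^2$ norm at most $\sqrt2\,k\,a(n)$. The terms of the second are martingale differences, each of norm at most $b(n)$. ∎

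The idea behind Lemma 2 is to divide the walk into boxes that an increasing and a decreasing subsequence rarely share. Each box is about equally useful to both, so together they collect little more than the total available to one. By reversibility, each gets half in expectation. We need some definitions and four lemmas.

**Definitions:** Fix an environment with atomless labels, and put
$$v=K^2n,\qquad w=K^3v,\qquad t=K^4w=mn.$$
The *forecast* at a state $x$ is the continuous distribution function
$$F_x(y)=\frac1t\sum_{s=1}^tP[Y_s\le y\mid X_0=x].$$
Cut $[0,1]$ into $K$ equal intervals. Let $S_j$ be the set of pairs $(x,y)$ for which $F_x(y)$ lies in the $j$th interval. Time $s$ has *color* $j$ if $(X_s,Y_s)\in S_j$.

Cut $\{1,\dots,t\}$ into $K^4$ consecutive *blocks* of length $w$. A *box* is the set of times of one color in one block. Choose, by a fixed rule, a longest increasing subsequence $\mathcal I$ and a longest decreasing subsequence $\mathcal D$ in $\{1,\dots,t\}$. A box is *shared* if it meets both.

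**Lemma 4 (Forecast Lemma):** Let $\Delta=\sup_y|F_{X_w}(y)-F_{X_0}(y)|$. Then $E[\Delta^3]\le6w/t$.

**Proof:** Shifting the sum that defines the forecast shows that, for every $k\ge0$,
$$\big|E[F_{X_k}(y)\mid X_0]-F_{X_0}(y)\big|\le k/t.\tag{2}$$
Write $F=F_{X_0}$ and $G=F_{X_w}$. By reversibility, $(F,G)$ and $(G,F)$ have the same law. Together with integration by parts, this gives
$$E\int G^2\,dF=E\int F^2\,dG=1-2E\int FG\,dF.$$
Since $\int F^2\,dF=1/3$ and $\int F\,dF=1/2$, it follows from (2) that
$$E\int(F-G)^2\,dF=\frac43-4E\int FG\,dF=4E\int F\,(F-G)\,dF\le\frac{2w}t.$$

It remains to see that $\int(F-G)^2\,dF\ge\Delta^3/3$. Suppose that $F(y_0)-G(y_0)=\Delta$. For $y\le y_0$ we have $F(y)-G(y)\ge F(y)-G(y_0)$. Integrate the square over those $y\le y_0$ with $F(y)\ge G(y_0)$. If instead $G(y_0)-F(y_0)=\Delta$, argue in the same way on $y\ge y_0$. ∎

**Lemma 5 (Separation Lemma):** The expected number of times lying in shared boxes is at most $9t/\sqrt K$.

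**Proof:** Call the block $\{s_0+1,\dots,s_0+w\}$ *steady* if $\sup_y|F_{X_s}(y)-F_{X_{s_0}}(y)|\le1/K$ for every $s$ in it. By (2), for $0\le s\le w$,
$$\sup_y|F_{X_s}(y)-F_{X_0}(y)|\le\frac wt+E[\Delta\mid X_0,\dots,X_s].$$
The last term is a martingale in $s$, and $w/t=K^{-4}$. By Doob's inequality and Lemma 4, a block is unsteady with probability at most $(2K)^3\cdot6K^{-4}=48/K$.

Extend the graphs of $\mathcal I$ and $\mathcal D$ to an increasing and a decreasing homeomorphism of $\mathbb R$. They cross at a single point $(s^*,y^*)$. At most one block contains times strictly on both sides of $s^*$. In every other block, $y^*$ lies weakly between $Y_p$ and $Y_q$ whenever $p\in\mathcal I$ and $q\in\mathcal D$ belong to the block.

Suppose such a block is steady, and $s$ lies in a box of it that contains $p\in\mathcal I$ and $q\in\mathcal D$. These three times have the same color, and their forecasts agree to within $2/K$. So $F_{X_s}(Y_p)$ and $F_{X_s}(Y_q)$ are both within $3/K$ of $F_{X_s}(Y_s)$. By monotonicity, $s$ belongs to
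$$T=\{1\le s\le t:\ |F_{X_s}(y^*)-F_{X_s}(Y_s)|\le3/K\}.$$

The level $y^*$ depends on the whole walk, so we bound $|T|$ by counting pairs. Call an ordered pair $(s,s')$ of distinct times in $\{1,\dots,t\}$ *close* if
$$|F_{X_s}(Y_{s'})-F_{X_s}(Y_s)|\le3/K.$$
If $Y$ has distribution function $F_x$, then $F_x(Y)$ is uniform. Hence, given $(X_s,Y_s)$, the expected number of close pairs with $s'>s$ is at most $6t/K$. By reversibility, the same holds for $s'<s$. There are therefore at most $12t^2/K$ close pairs in expectation.

Any two times in $T$ whose labels lie on the same side of $y^*$ form a close pair, when $s$ is taken to be the one whose label is farther from $y^*$. So there are at least $|T|(|T|-2)/4$ close pairs. By Jensen's inequality, $E|T|\le2+7t/\sqrt K$.

The expected number of times in shared boxes is thus at most
$$w+\frac{48t}K+2+\frac{7t}{\sqrt K}\le\frac{9t}{\sqrt K}.\qquad∎$$

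The next lemma is deterministic. Given a set $S$ of pairs and a time interval $I$, let $I_S$ be the set of times in $I$ at which $S$ is visited. For a visit time $s$, let $\ell_k(s)$ be the length of the longest increasing subsequence among the first $k$ visits to $S$ from time $s$ on. These visits may extend beyond $I$.

**Lemma 6:** If $n$ is a power of two, then
$$L(I_S)\le\frac1n\sum_{s\in I_S}\ell_n(s)+R(I,S),$$
where
$$R(I,S)=\sum_{k=2,4,8,\dots,n}\Big(\frac2k\sum_{s\in I_S}\ell_k(s)^2\Big)^{1/2}.$$

**Proof:** Number the visits in $I$ from $1$, and fix an increasing subsequence of them. A visit numbered $n$ or more lies in $n$ windows of $n$ consecutive visits that start in $I$. So the first term bounds the part of the subsequence with these numbers.

The visits with numbers in $[k/2,k)$, if there are any, lie in every window of length $k$ that starts at one of the first $k/2$ visits. Their contribution is at most the least of these $k/2$ values of $\ell_k$, and hence at most their root mean square. ∎

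The last lemma is an instance of the forward-backward martingale decomposition of Lyons and Zheng [LZ]; see also [NPSS].

**Lemma 7:** Let $\phi_j$ be a fixed bounded function of the states at times $(j-1)v,\dots,jv$ and of the labels at the times strictly between $(j-1)v$ and $jv$. Suppose this function changes sign when time is reversed. Then
$$\|\phi_1+\dots+\phi_k\|_2\le2\sqrt k\,\|\phi_1\|_2.$$

**Proof:** Let $h(x)=E[\phi_1\mid X_0=x]$. By reversibility, $E[\phi_1\mid X_v=x]=-h(x)$. So the variables $\phi_j-h(X_{(j-1)v})$ are martingale differences forward in time, and the variables $\phi_j+h(X_{jv})$ are martingale differences backward in time. Each family has a sum of norm at most $\sqrt k\,\|\phi_1\|_2$. The two sums add up to $2\sum_j\phi_j+h(X_{kv})-h(X_0)$, and $\|h(X_0)\|_2\le\|\phi_1\|_2$. ∎

**Proof of Lemma 2:** Remove the multiples of $v$ from $\{1,\dots,t\}$. This leaves $m/K^2$ intervals, which we call *segments*. Each block contains $K^3$ of them. For a box $Q$ of color $j$, put
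$$U_Q=\sum_IL(I_{S_j}),\qquad V_Q=\sum_ID(I_{S_j}),$$
where the sums run over the segments of its block.

Apart from the removed times, $Q$ contains at most $U_Q$ times of $\mathcal I$ and at most $V_Q$ times of $\mathcal D$. An unshared box meets at most one of the two subsequences. Therefore
$$|\mathcal I|+|\mathcal D|\le\frac{2m}{K^2}+\sum_QU_Q+\sum_{Q\text{ shared}}U_Q+\sum_Q|U_Q-V_Q|.$$
Apply Lemma 6, computing each $\ell_k(s)$ within the color of $s$. If $W$ is the union of the shared boxes, we get
$$|\mathcal I|+|\mathcal D|\le\frac{2m}{K^2}+\frac1n\sum_{s=1}^t\ell_n(s)+\frac1n\sum_{s\in W}\ell_n(s)+2\sum_{I,j}R(I,S_j)+\sum_Q|U_Q-V_Q|.\tag{3}$$

Given that $s$ has color $j$, the visits to $S_j$ from time $s$ on form a stationary environment. So, conditionally on the color, $\ell_k(s)$ has mean at most $a(k)$ and second moment at most $b(k)^2$. We now bound the expectations of the four sums in (3).

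The first is at most $t\,a(n)/n=m\,a(n)$.

By Cauchy–Schwarz and Lemma 5, the second is at most
$$\frac1n\,(E|W|)^{1/2}\,(tB^2)^{1/2}\le3mBK^{-1/4}.$$

For the third, Jensen's inequality and the hypothesis on $b$ give
$$E[R(I,S_j)]\le B\sqrt{2v\,\pi(S_j)/n}\sum_{k=2,4,\dots,n}(k/n)^{1/4}\le9BK\sqrt{\pi(S_j)}.$$
There are $m/K^2$ segments, and $\sum_j\sqrt{\pi(S_j)}\le\sqrt K$. So the third sum, with its factor $2$, contributes at most $18mBK^{-1/2}$.

For the fourth, note that the color of a time depends only on its state and label. Hence $L(I_{S_j})-D(I_{S_j})$ changes sign when the segment $I$ is reversed. Its $L^2$ norm is at most $2b(v)\le2K^2b(n)\le2K^2B$. Lemma 7 gives $E|U_Q-V_Q|\le4K^{7/2}B$. There are $K^5$ boxes, so the total is at most $4mBK^{-1/2}$.

By reversibility, $E|\mathcal I|=E|\mathcal D|=E[L_t]$. Since $B\ge1$ and $K=2^{20}$, we conclude that
$$2E[L_t]\le m\,a(n)+mB\big(3K^{-1/4}+22K^{-1/2}+2K^{-2}\big)\le m\,a(n)+\frac{mB}8.$$
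Now take the supremum over environments. ∎

**Proof of Theorem 1(b):** Lemma 3 and part (a) give $b(2n)\le Cn^\theta+\sqrt2\,b(n)$. Since $\theta>1/2$, it follows that $b(n)\le Cn^\theta$ for all powers of two.

Let $I=\{1,\dots,t\}$, where $t$ is now arbitrary. Suppose $S$ is a set of states such that, starting from $i$, each $x\in S$ is visited at most $M\pi_x/\pi(S)$ times in expectation during $I$. The Markov property gives
$$E_i\sum_{s\in I_S}\ell_k(s)\le M\,a(k),\qquad E_i\sum_{s\in I_S}\ell_k(s)^2\le M\,b(k)^2.$$
If $M\ge1$, apply Lemma 6 with $M/2<n\le M$ to obtain
$$E_i[L(I_S)]\le CMn^{\theta-1}+C\sqrt M\sum_{k=2,4,\dots,n}k^{\theta-1/2}\le CM^\theta.$$
If $M<1$, then $E_i[L(I_S)]\le M\le M^\theta$ directly.

Write the expected number of visits to $x$ during $I$ as $t\pi_xg(x)$. Then $\sum_x\pi_xg(x)=1$. Also $g\le1/\pi_i$, because $\pi_iP^s(i,x)\le\pi_x$.

Let $H=\lceil\log(1/\pi_i)\rceil$. Partition the states into $A_0=\{g\le1\}$ and $A_j=\{e^{j-1}<g\le e^j\}$ for $1\le j\le H$. The preceding bound applies to each nonempty $A_j$ with $M_j=te^j\pi(A_j)$, and $\sum_jM_j\le(1+e)t$. By concavity,
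$$E_i[L_t]\le C\sum_{j=0}^HM_j^\theta\le C\,t^\theta(H+1)^{1-\theta}.\qquad∎$$

**Comment:** The colors have two properties, and both are needed. They depend only on the current state and label, so each color class is again a reversible chain and the induction can continue. They also act like fixed intervals of labels for the duration of a block, so they can separate $\mathcal I$ from $\mathcal D$. Lemma 4 supplies the second property with no dependence on $N$, and takes the place of a mixing assumption.

## 4 The Case of General Patterns

A sequence of distinct numbers *contains* a permutation $\sigma$ if some subsequence has the same relative order as $\sigma$. Let $L_t^\sigma$ be the largest size of a subset of $\{1,\dots,t\}$ whose labels are distinct and do not contain $\sigma$. Thus $L_t=L_t^{21}$.

A permutation is *separable* [BBL] if it has length one, or if it splits into an initial and a final part, both with separable patterns, one lying entirely below the other.

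**Theorem 2:** If $\sigma$ is separable, there are $C_\sigma,c_\sigma>0$ such that $E[L_t^\sigma]\le C_\sigma t^{1-c_\sigma}$ in every environment. If $\sigma$ is not separable, there are environments with uniform $\pi$ and $\log N=O(\log^3t)$ in which $E[L_t^\sigma]\ge(1-o(1))t$.

**Proof:** A *rising $w$-pair* consists of two sets of $w$ times, with the first entirely earlier than the second and entirely lower in label. Let $T\subseteq\{1,\dots,t\}$ be a largest set with distinct labels and no rising $w$-pair. We claim that, for $1\le w\le t$,
$$E|T|\le16\,w\,a(\lceil t/w\rceil)\le C\,t\,(w/t)^{1-\theta}.\tag{4}$$

Each time in $T$ has either fewer than $w$ earlier and lower times in $T$, or fewer than $w$ later and higher ones. One of these alternatives holds on a subset $T'$ of at least half the size. This subset has at most $w|T'|$ increasing pairs.

Independently of the walk, keep each positive time with probability $p=1/(2w)$. Then delete one member of each surviving increasing pair in $T'$. What remains of $T'$ is decreasing. Its expected size, given the walk, is at least
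$$(p-p^2w)|T'|\ge\frac{|T|}{8w}.$$

On the other hand, the chain seen at the kept times is stationary and reversible, with matrix $\sum_{j\ge1}p(1-p)^{j-1}P^j$. Divide the kept times into consecutive groups of size $n=\lceil t/w\rceil$. In expectation, at most two groups start by time $t$. Whether a group starts by then is independent of its sequence of labels. So the longest decreasing subsequence of the kept times up to $t$ has expected length at most $2a(n)$. This proves (4). Negating the labels gives the same bound for falling pairs.

We now use induction on the length of $\sigma$. Length one is trivial. Suppose $\sigma$ consists of $\sigma_1$ followed by a higher $\sigma_2$; the other case uses falling pairs. Let $c\le1$ be an exponent that works for both parts. If $L_t^{\sigma_1}<w$ and $L_t^{\sigma_2}<w$, then every rising $w$-pair with distinct labels contains $\sigma$. By (4) and Markov's inequality,
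$$E[L_t^\sigma]\le C\,t\,(w/t)^{1-\theta}+t\,(C_{\sigma_1}+C_{\sigma_2})\frac{t^{1-c}}w.$$
Taking $w=\lceil t^{1-c/2}\rceil$ gives the claim with $c_\sigma=c(1-\theta)/2$.

For the converse, let $\epsilon=1/\log^2t$ and $d=1+\lceil2\log^3t\rceil$. Label $x\in\{0,1\}^d$ by $\sum_j2^jx_j$. At each step, flip coordinate $\min(J,d)$, where $J$ is a fresh geometric variable with mean $1/\epsilon$. The transition matrix is symmetric. With probability at least $1-1/t$, coordinate $d$ is not flipped between times $1$ and $t$.

Call a time $s$ *bad* if, for some $j<d$, an interval containing $s$ has two flips of coordinate $j$ and no flip of a higher coordinate. Among the flips of coordinates $j$ or higher, each is independently a flip of $j$ with probability $\epsilon$. By considering the two nearest such flips on each side of $s$, we see that $s$ is bad with probability at most $3\epsilon^2d=o(1)$.

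Suppose coordinate $d$ is not flipped, and take any set of two or more times in $\{1,\dots,t\}$ that are not bad. The highest coordinate flipped between the first and the last of them is flipped exactly once there. That flip splits the set into an earlier and a later part, one entirely below the other in label. By induction, the times that are not bad have distinct labels and contain only separable patterns. ∎

## 5 The Online Case

An *online rule* decides whether to select time $s$ using only $X_1,\dots,X_s$ and independent randomness. The selected labels must strictly increase. Selecting the records is one such rule. The mistakes of the Occam algorithm of Section 2 give another, provided the growth of the target does not anticipate the walk.

For independent continuous labels, the best rule selects about $\sqrt{2t}$ times [SS]. No environment improves on this by more than a constant factor.

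**Theorem 3:** In a stationary environment, every online rule selects at most $\sqrt{2et}$ of the first $t$ times in expectation.

**Proof:** As in [AV], introduce an independent geometric time $\tau$, with mean $1/\alpha$. Let $Z_s$ be the last label selected up to time $s$, or $-\infty$ if there is none. Given $X_\tau=x$, let $\nu_x^-$ and $\nu_x$ be the laws of $Z_{\tau-1}$ and $Z_\tau$, and let $\rho_x$ be the probability that $\tau$ is selected. The Markov property and reversibility give
$$\nu_x^-=\alpha\,\delta_{-\infty}+(1-\alpha)\sum_yp_{xy}\nu_y.$$

For independent $Z\sim\nu$ and $Z'\sim\nu'$, put $q(\nu,\nu')=P[Z<Z']-P[Z>Z']$. This form is bilinear and antisymmetric, so $\sum_{x,y}\pi_xp_{xy}\,q(\nu_y,\nu_x)=0$. Hence
$$\sum_x\pi_x\,q(\nu_x^-,\nu_x)\le\alpha.$$

Condition on $X_\tau=x$, and let $Z'\sim\nu_x$ be independent. Since $q(\nu_x,\nu_x)=0$ and $Z_{\tau-1}\le Z_\tau$,
$$q(\nu_x^-,\nu_x)=P[Z_{\tau-1}<Z'\le Z_\tau]+P[Z_{\tau-1}\le Z'<Z_\tau].$$
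The first event occurs if $\tau$ is selected and $Z'=f(x)$. This has probability at least $\rho_x^2$. Thus $\sum_x\pi_x\rho_x^2\le\alpha$, and so $\tau$ is selected with probability at most $\sqrt\alpha$.

Each $s\le t$ has $P[\tau=s]\ge\alpha(1-\alpha)^{t-1}$. The expected number of selections up to time $t$ is therefore at most $\alpha^{-1/2}(1-\alpha)^{1-t}$. Take $\alpha=1/(2t)$. ∎

## 6 Discussion

In a stationary Markovian environment, a growing target from a nested class costs $O(\sqrt t)$ mistakes if its growth cannot anticipate the walk. If it can, the worst-case cost is $t^{\theta+o(1)}$. In both cases the error rate tends to zero polynomially, and one stored example suffices.

The main open question is the value of $\theta$. We have not optimized the constants in the Halving Lemma, and we do not expect $0.998$ to be close to the truth. For the hypercube example, the special argument of [PP] gives a better upper bound, and simulations [Me] suggest an exponent near $0.716$. Is that example extremal among all reversible chains? By the product construction, any single finite environment gives a lower bound on $\theta$, so a better example could be certified by a finite computation.
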